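# ADMM Attains the Accelerated Rate, up to a Fixed Delay, on Feasible and Infeasible Convex Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the last iterate of the alternating direction method of multipliers (ADMM), with a fixed step size, solves a convex quadratic program (QP) with linear equalities and bounds or reveals that it has no solution. The residual of the iteration tends either to zero or to a certificate of infeasibility or unboundedness. For general Hessians and step sizes, the known bounds on its error that are uniform in the problem data are of order $d_0/\sqrt k$, where $d_0$ is the initial distance to the points of least residual. We prove that:

1. The error is at most $d_0/(k-K)$ for all $k>K$. The delay $K$ depends only on the constraint matrix, the Hessian and the step size.
2. For every choice of these three, the leading constant $1$ is optimal, on feasible and on infeasible instances.
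3. For linear programs, the least valid delay grows like $\chi^2\log\chi$ in the Vavasis–Ye condition number $\chi$ of the constraint matrix. If the reduced Hessian is positive definite, $K$ can be bounded without $\chi$.

Unmodified ADMM thus meets the guarantee of its Halpern acceleration up to an additive number of iterations. Provided the least residual is attained, the bound extends to smooth plus separable convex objectives and, under strong convexity, to arbitrary closed convex sets. For finite bounds it yields a termination condition with a certified iteration count that never rejects a feasible QP.

## I. INTRODUCTION

We consider QPs
$$\min_y\ \tfrac12y^TQy+q^Ty\quad\text{s.t.}\quad Ay=b,\quad y\in\mathcal Y,\tag{1}$$
where $Q\succeq0$, the matrix $A\in\mathbb R^{m\times n}$ has rank $m$ with $1\le m<n$, and $\mathcal Y$ is a product of nonempty closed intervals. The intervals may be unbounded and $Q$ may vanish. In model predictive control, $A$ and $Q$ are fixed while $b$, $q$ and $\mathcal Y$ vary and can make (1) infeasible. One therefore needs an iteration bound that holds for the whole family.

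ADMM goes back to [1]; see also [2]. Raghunathan and Di Cairano [3], [4] analyzed it on infeasible instances of (1) with a positive definite reduced Hessian. They showed that the primal iterates converge to points of least constraint violation, while the multipliers diverge along the range space of the constraints. More general limit theorems appear in [5], [6]. Linear rates such as those in [4], [7] depend on the individual instance and can be arbitrarily slow within one family.

The general global bounds on the residual are of order $d_0/\sqrt k$, for feasible problems [8], [9] and for infeasible ones [10]. This order is tight over all convex problems [9]. Even the ergodic average has a KKT residual of that order on a sequence of linear programs that changes with $k$ [11].

Better rates have been obtained in two ways. The first is to change the algorithm or its output. On solvable problems, Halpern acceleration gives the residual bound $d_0/(k+1)$ after $k+1$ steps [12], [13], which is exactly optimal for general firmly nonexpansive maps [14]. On infeasible problems, normalized iterates estimate the certificate at the rate $1/k$ [10], [15], but they do not control the residual of the current point. The second way is to assume solvability, strong convexity and a sufficiently small step size. The last iterate then has a residual of order $1/k$ [16], [17].

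We show that on (1) neither is necessary. Let $r^k$ be the residual of plain ADMM and $r^\circ$ its limit. For every step size $\beta>0$ and every starting point,
$$\|r^k-r^\circ\|\le\frac{d_0}{k-K}\qquad\text{for all }k>K.\tag{2}$$
The delay $K$ is explicit and does not depend on $b$, $q$, $\mathcal Y$ or on feasibility. For linear programs with a totally unimodular matrix, such as network flow and transportation problems, $K=O(n^2\log n)$.

As a consequence, under an error bound with constant $C$, plain ADMM halves its distance to the limit set every $K+\lceil2C\rceil$ iterations. The usual analysis gives order $C^2$, and order $C$ is the benefit for which restarts were introduced in [18].

The proof follows the pattern of Brézis's $1/t$ estimate for gradient flows [19]. ADMM is not a gradient method, so the main task is to construct a quantity that can play the part of the objective gap. We add twice a duality gap to the Lagrangian, a combination used for a different algorithm by Zhang and Luo [20]. We control it with an exchange argument of the kind found in proximity theorems [21], [22].

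Section II states the assumptions and the exchange property. Section III describes the algorithm and Section IV its limit sequence. Section V proves (2) and its sharpness. Section VI derives the termination condition, and Section VII concludes.

*Notation:* We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product and $\|\cdot\|$ for the 2-norm of vectors and matrices. The domain and subdifferential of a convex function $g$ are $\operatorname{dom}g$ and $\partial g$. We call $g$ separable if $g(w)=\sum_ig_i(w_i)$.

## II. BACKGROUND

We treat the more general problem
$$\min_{y,w}\ f(y)+g(w)\quad\text{s.t.}\quad y\in\mathcal A:=\{y:Ay=b\},\quad y=w.\tag{3}$$
The QP (1) is the case where $f$ is quadratic and $g$ is the indicator function of $\mathcal Y$.

*Assumption 1:* The matrix $A$ has rank $m$ with $1\le m<n$. The function $f$ is convex and differentiable, and $g$ is closed, proper and convex.

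*Assumption 2:* At least one of the following holds.

- (a) $g$ is separable, and the restriction of $f$ to $\mathcal A$ has an $L$-Lipschitz gradient, $L\ge0$.
- (b) The restriction of $f$ to $\mathcal A$ is $\mu$-strongly convex, $\mu>0$.

Every QP (1) satisfies (a), with $L$ the largest eigenvalue of the reduced Hessian. For QPs, (b) is the hypothesis made in [3].

### A. Range and Null Spaces

We split $x=x_R+x_Z$, with $x_R$ in the range of $A^T$ and $x_Z$ in the null space of $A$. Define
$$\chi:=\max_B\|A_B^{-1}A\|\ge1,\qquad\tau:=\sqrt{\chi^2-1},$$
where $A_B$ runs over the nonsingular $m\times m$ column submatrices of $A$. This is the condition number $\bar\chi_A$ of [23].

Up to the order of the columns, $A_B^{-1}A=[\,I\ \ N\,]$, which has norm $(1+\|N\|^2)^{1/2}$. If $A$ is totally unimodular, then $N$ has entries in $\{0,\pm1\}$ and $\chi^2\le1+m(n-m)$.

### B. An Exchange Property

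*Lemma 1:* For each $z\in\mathbb R^n$ there is a vector $t$ such that every $t_i$ lies between $0$ and $z_i$, and
$$t_R=z_R,\qquad\|t\|\le\chi\|z_R\|.$$
The same statement holds with the subscript $Z$ in place of $R$.

*Proof:* Changing the signs of coordinates does not change $\chi$, so assume $z\ge0$. The polyhedron $\{x\ge0:Ax=Az\}$ is pointed and contains $z$. Hence $z=t+z'$, where $t$ is a convex combination of its vertices, $z'\ge0$ and $Az'=0$. Thus $0\le t\le z$ and $t_R=z_R$. The basic part of a vertex has the form $A_B^{-1}Az_R$, which gives the norm bound.

For the last statement, apply the first to a matrix whose rows form a basis of the null space of $A$. Its column bases are the complements of those of $A$, and $[\,I\ \ N\,]$ is replaced by $[\,-N^T\ \ I\,]$. It therefore has the same $\chi$. ∎

Let $g$ be separable, let $w,x\in\operatorname{dom}g$, and take $t$ from Lemma 1 with $z=w-x$. Convexity of each $g_i$ gives
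$$g(w-t)+g(x+t)\le g(w)+g(x).\tag{4}$$
The inequality is unchanged if an affine function is added to $g$.

## III. ADMM ALGORITHM

Fix $\beta>0$ and set $F=f/\beta$ and $G=g/\beta$. Starting from any $v^0$, the iteration of [3] reads
$$\begin{aligned}
w^k&=\arg\min_w\ G(w)+\tfrac12\|w-v^k\|^2,&\lambda^k&=w^k-v^k,\\
y^{k+1}&=\arg\min_{y\in\mathcal A}\ F(y)+\tfrac12\|y-w^k-\lambda^k\|^2,\quad&v^{k+1}&=y^{k+1}-\lambda^k.
\end{aligned}\tag{5}$$
In particular $\lambda^{k+1}=\lambda^k+w^{k+1}-y^{k+1}$, the usual update of the scaled multiplier. Define the residual and the reduced gradient by
$$r^k:=v^k-v^{k+1}=w^k-y^{k+1},\qquad p^k:=\nabla F(y^{k+1})_Z.$$
The optimality conditions in (5) are
$$-\lambda^k\in\partial G(w^k),\qquad p^k=\lambda^k_Z+r^k_Z.\tag{6}$$
Thus $r^k$ measures both the primal and the dual KKT error of $(y^{k+1},w^k,\lambda^k)$. It is a continuous function $r(v^k)$ of $v^k$.

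*Assumption 3:* The set $\mathcal V$ of minimizers of $\|r(\cdot)\|$ is nonempty.

This holds whenever (3) has a KKT point. It also holds for every QP (1): there $r$ is piecewise affine, so its range is a finite union of polyhedra and is closed. We set
$$d_0:=\operatorname{dist}(v^0,\mathcal V).$$

For a given $k\ge1$, let $\Delta\lambda$, $\Delta w$, $\Delta r$ and $\Delta p$ denote the value at $k$ minus the value at $k-1$, and let $\Delta y=y^{k+1}-y^k$. Then
$$\Delta\lambda=r^{k-1}+\Delta w=r^k+\Delta y,\qquad\Delta y_R=0.\tag{7}$$

*Lemma 2:* Suppose Assumption 1 holds. For $k\ge1$,
$$D_k:=\|r^{k-1}\|^2-\|r^k\|^2=\|\Delta r\|^2+2\langle\Delta p,\Delta y\rangle+2\langle-\Delta\lambda,\Delta w\rangle,\tag{8}$$
and the three terms on the right are nonnegative.

*Proof:* By (6), (7) and $\Delta r=\Delta w-\Delta y$,
$$\langle\Delta p,\Delta y\rangle-\langle\Delta\lambda,\Delta w\rangle=\langle\Delta r,\Delta y\rangle-\langle\Delta\lambda,\Delta r\rangle=-\langle\Delta r,r^k\rangle.$$
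Since $D_k=\|\Delta r\|^2-2\langle\Delta r,r^k\rangle$, this proves (8). The signs follow from monotonicity of $\nabla F$ and $\partial G$. ∎

Under Assumption 2(a) we put $M=L/\beta$. For $y,y'\in\mathcal A$ we then have [24, Theorem 2.1.5]
$$\|(\nabla F(y)-\nabla F(y'))_Z\|^2\le2M\big[F(y)-F(y')-\langle\nabla F(y'),y-y'\rangle\big].\tag{9}$$
Adding (9) to the same inequality with $y$ and $y'$ interchanged gives $\|\Delta p\|^2\le M\langle\Delta p,\Delta y\rangle$.

## IV. LIMIT SEQUENCE OF ADMM

Let $v^*$ be a point of $\mathcal V$ nearest to $v^0$. Denote by $w^*,\lambda^*,y^*,p^*,r^\circ$ the vectors $w^0,\lambda^0,y^1,p^0,r^0$ that (5) produces when started at $v^*$. The next lemma is essentially known [3], [5], [6]. We include a proof of the form that we need.

*Lemma 3:* Suppose Assumptions 1–3 hold.

(i) Started at $v^*$, the algorithm generates
$$w^k=w^*-kr^\circ_Z,\quad\lambda^k=\lambda^*+kr^\circ_R,\quad y^{k+1}=y^*-kr^\circ_Z,\quad p^k=p^*,\quad r^k=r^\circ.$$

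(ii) For all $w\in\operatorname{dom}G$, all $y\in\mathcal A$, and all $\lambda$ with $-\lambda$ in the range of $\partial G$,
$$\langle w-w^*,r^\circ_R\rangle\ge0,\quad\langle\lambda-\lambda^*,r^\circ_Z\rangle\le0,\quad\langle\nabla F(y)-p^*,r^\circ_Z\rangle\ge0.\tag{10}$$

(iii) The vector $r^\circ_R$ is the shortest element of $\operatorname{dom}g-\mathcal A$. The shifted problem
$$\min_{y\in\mathcal A}\ f(y)+g(y+r^\circ_R)\tag{11}$$
is solved by $y^*$ if $r^\circ_Z=0$, and is unbounded below otherwise.

*Proof:* Along the sequence started at $v^*$ the residual norm cannot decrease, so all terms in (8) vanish. Thus $\Delta r=0$, and $\Delta p=0$ under either part of Assumption 2. By (6), $\Delta\lambda_Z=0$. Then (7) gives $\Delta\lambda=r^\circ_R$ and $\Delta w=\Delta y=-r^\circ_Z$, which proves (i).

The subgradient inequalities at steps $0$ and $k$ of this sequence give
$$G(w^*-kr^\circ_Z)=G(w^*)+k\langle\lambda^*,r^\circ_Z\rangle,\qquad F(y^*-kr^\circ_Z)=F(y^*)-k\langle p^*,r^\circ_Z\rangle.\tag{12}$$
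The subgradient inequality at step $k$ therefore reads
$$G(w)\ge G(w^*)-\langle\lambda^*,w-w^*\rangle-k\langle r^\circ_R,w-w^*\rangle.$$
Letting $k\to\infty$ proves the first inequality in (10). For the other two, bound the left sides of (12) from below by affine minorants with slopes $-\lambda$ and $\nabla F(y)$, and let $k\to\infty$.

We have $r^\circ_R=w^*-(y^*+r^\circ_Z)\in\operatorname{dom}g-\mathcal A$. By (10), $\langle w-y,r^\circ_R\rangle\ge\|r^\circ_R\|^2$ for all $w\in\operatorname{dom}g$ and $y\in\mathcal A$, so $r^\circ_R$ is the shortest element. If $r^\circ_Z=0$, then (6) is the optimality condition of (11) at $y^*$. Otherwise, by (12), the objective of (11) at $y^*-kr^\circ_Z$ equals a constant minus $k\beta\|r^\circ_Z\|^2$. ∎

Hence $r^\circ_R\ne0$ exactly when (3) is infeasible.

We return to an arbitrary starting point and set
$$e^k=r^k-r^\circ,\quad\tilde w^k=w^k-w^*,\quad\tilde y^k=y^{k+1}-y^*,\quad\tilde\lambda^k=\lambda^k-\lambda^*,\quad\tilde p^k=p^k-p^*.$$
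From now on, an omitted iteration index is $k$. We have $e=\tilde w-\tilde y$, $\tilde y_R=0$ and $\tilde p=\tilde\lambda_Z+e_Z$. Define
$$\sigma_k:=\langle e,r^\circ\rangle,\qquad E_k:=\|r\|^2-\|r^\circ\|^2=\|e\|^2+2\sigma_k,$$
$$S_k:=\langle\tilde p,\tilde y\rangle-\langle\tilde\lambda,\tilde w\rangle=\langle e,\tilde y-\tilde\lambda\rangle,\qquad\rho_k:=\|v^k-v^*+kr^\circ\|^2.$$
Note that $\rho_0=d_0^2$ and $E_{k-1}-E_k=D_k$.

*Lemma 4:* Suppose Assumptions 1–3 hold. For $k\ge0$ we have $S_k\ge0$ and
$$0\le-\langle\tilde\lambda,r^\circ_Z\rangle\le\sigma_k,\tag{13}$$
$$\rho_k-\rho_{k+1}=\|e\|^2+2k\sigma_k+2S_k.\tag{14}$$

*Proof:* Monotonicity gives $S_k\ge0$. In the decomposition
$$\sigma_k=\langle\tilde w,r^\circ_R\rangle+\langle\tilde p,r^\circ_Z\rangle+\langle-\tilde\lambda,r^\circ_Z\rangle,$$
each term is nonnegative by (10). This proves (13). Finally,
$$v^{k+1}-v^*+(k+1)r^\circ=\tilde y-\tilde\lambda+kr^\circ,\tag{15}$$
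and $v^k-v^*+kr^\circ$ is this vector plus $e$. Expanding the square gives (14). ∎

In particular $\|e\|^2\le E_k$, so $r(v)=r^\circ$ for every $v\in\mathcal V$.

## V. CONVERGENCE OF THE ALGORITHM

Define
$$\Theta:=\begin{cases}\chi^2\big(1+L/(2\beta)\big)&\text{under Assumption 2(a)},\\[2pt]\max\{1,\ \beta/(2\mu)\}&\text{under Assumption 2(b)},\end{cases}\qquad K:=\lceil9\Theta\ln(10\Theta)\rceil.\tag{16}$$
If both parts of the assumption hold, either value may be used.

### A. A Gap Sequence

Along a gradient flow, the objective gap decreases at a rate equal to the squared speed. The following lemma supplies a substitute for ADMM. The error in the decrease is controlled by $D_k$, the amount by which the squared speed itself drops.

*Lemma 5:* Suppose Assumptions 1–3 hold. There is a sequence $\{W_k\}_{k\ge0}$ such that
$$0\le W_k\le S_k+2\Theta E_k,\tag{17}$$
$$W_k-W_{k-1}\le-\langle r,e\rangle+2\sqrt{\Theta D_k}\,\|e\|\qquad(k\ge1).\tag{18}$$

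*Proof:* Introduce the nonnegative convex functions
$$\tilde F(y)=F(y)-F(y^*)-\langle p^*,y-y^*\rangle\quad(y\in\mathcal A),\qquad\tilde G(w)=G(w)-G(w^*)+\langle\lambda^*,w-w^*\rangle,$$
and the Lagrangian values
$$\mathcal L_k:=\tilde F(y^{k+1})+\tilde G(w^k)+\langle\tilde\lambda^k,e^k\rangle.$$
The reduced gradient of $\tilde F$ at $y^{k+1}$ is $\tilde p$, and $-\tilde\lambda\in\partial\tilde G(w^k)$. The subgradient inequalities at step $k$ give
$$\begin{aligned}\mathcal L_k-\mathcal L_{k-1}&\le\langle\tilde p,\Delta y\rangle-\langle\tilde\lambda,\Delta w\rangle+\langle\tilde\lambda,\Delta r\rangle+\langle\Delta\lambda,e^{k-1}\rangle\\&=\langle e^k,\Delta y\rangle+\langle\Delta\lambda,e^{k-1}\rangle.\end{aligned}\tag{19}$$
Those at step $k-1$ give, in the same way,
$$\mathcal L_k-\mathcal L_{k-1}\ge\langle e^{k-1},\Delta y\rangle+\langle\Delta\lambda,e^k\rangle.\tag{20}$$

**Case (a).** Let $\mathcal X=\{x\in\operatorname{dom}G:Ax=Aw^*\}$ and
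$$H_k(x):=\tilde G(x)+\langle\tilde\lambda^k,x-w^*\rangle,\qquad\Phi_k:=\inf_{\mathcal X}H_k-H_k(w^k).$$
The point $w^k$ minimizes $H_k$ over $\mathbb R^n$, and $w^*\in\mathcal X$. Hence $0\le\Phi_k<\infty$. We take
$$W_k:=\mathcal L_k+2\Phi_k+\langle\tilde\lambda^k,r^\circ_Z\rangle+\Theta E_k.$$

For $x\in\mathcal X$, let $t=t(x)$ be given by Lemma 1 with $z=w^k-x$. Since $z_R=e_R$,
$$t_R=e_R,\qquad\|t_Z\|\le\tau\|e_R\|,\qquad w^k-t\in\mathcal X.\tag{21}$$
Moreover, (4) holds with $\tilde G$, or any $H_j$, in place of $g$.

*Step 1: the decrease (18).* Put $a=\Delta\lambda_Z$. By (7), $\Delta\lambda=r_R+a$ and $\Delta y=a-r_Z$. For every $x\in\mathcal X$,
$$\begin{aligned}\Phi_k&\le H_k(w^k-t)-H_k(w^k)\\&=H_{k-1}(w^k-t)-H_{k-1}(w^k)-\langle\Delta\lambda,t\rangle\\&\le H_{k-1}(x)-H_{k-1}(x+t)-\langle\Delta\lambda,t\rangle\\&\le H_{k-1}(x)-H_{k-1}(w^{k-1})-\langle r_R,e_R\rangle+\tau\|a\|\|e_R\|.\end{aligned}$$
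The third line uses (4). The fourth uses (21) and the minimality of $w^{k-1}$. Taking the infimum over $x$,
$$\Phi_k-\Phi_{k-1}\le-\langle r_R,e_R\rangle+\tau\|a\|\|e_R\|.\tag{22}$$

We next evaluate the terms in (19). The first is $\langle e,\Delta y\rangle=\langle e_Z,a\rangle-\langle r_Z,e_Z\rangle$. We combine the second with the increment of $\langle\tilde\lambda^k,r^\circ_Z\rangle$ and use $r^{k-1}=\Delta\lambda-\Delta w$:
$$\langle\Delta\lambda,e^{k-1}+r^\circ_Z\rangle=\langle\Delta\lambda,\Delta\lambda-\Delta w-r^\circ_R\rangle=\langle r_R,e_R\rangle+\|a\|^2-\langle\Delta\lambda,\Delta w\rangle.$$
Together with twice (22), this yields
$$W_k-W_{k-1}\le-\langle r,e\rangle+\|a\|\big(\|e_Z\|+2\tau\|e_R\|\big)+\big[\|a\|^2-\langle\Delta\lambda,\Delta w\rangle-\Theta D_k\big].\tag{23}$$

By (6), $a=\Delta p-\Delta r_Z$. Hence $\|a\|\le\|\Delta r\|+(M\langle\Delta p,\Delta y\rangle)^{1/2}$, and the Cauchy–Schwarz inequality gives
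$$\|a\|^2\le(1+M/2)\big(\|\Delta r\|^2+2\langle\Delta p,\Delta y\rangle\big).$$
By Lemma 2, the bracket in (23) is therefore nonpositive, and $\chi\|a\|\le\sqrt{\Theta D_k}$. Since $\|e_Z\|+2\tau\|e_R\|\le2\chi\|e\|$, inequality (18) follows.

*Step 2: an auxiliary estimate.* By (21), the vector $e-t$ lies in the null space and has norm at most $\|e_Z\|+\tau\|e_R\|\le\chi\|e\|$. Let
$$c_1=\tilde F(y^{k+1}),\qquad c_2=\langle\tilde p,\tilde y\rangle-\tilde F(y^{k+1}).$$
Both are nonnegative, and (9) gives $\|\tilde p\|^2\le2Mc_i$. Since $\tilde\lambda_Z=\tilde p-e_Z$, we obtain for $i=1,2$
$$|\langle\tilde\lambda,e-t\rangle|\le\chi\|e\|\big(\sqrt{2Mc_i}+\|e\|\big)\le c_i+\Theta\|e\|^2.\tag{24}$$

*Step 3: the bounds (17).* From the definitions,
$$\mathcal L_k+\Phi_k=c_1-\langle\tilde\lambda,\tilde y\rangle+\inf_{\mathcal X}H_k.\tag{25}$$
For $x\in\mathcal X$, inequality (4), the minimality of $w^k$ and $\tilde G\ge0$ give
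$$H_k(x)\ge H_k(w^k-t)\ge\langle\tilde\lambda,\tilde w-t\rangle.$$
Substituting in (25) and using (24) with $i=1$ shows that $\mathcal L_k+\Phi_k\ge-\Theta\|e\|^2$. With $\Phi_k\ge0$ and (13),
$$W_k\ge-\Theta\|e\|^2-\sigma_k+\Theta E_k\ge0.$$

For the upper bound take $x=w^*$. Since $H_k(w^*)=0$, (25) gives $\mathcal L_k+\Phi_k\le\langle e,\tilde y\rangle-c_2$. By (4),
$$\Phi_k\le\tilde G(w^k-t)-\tilde G(w^k)-\langle\tilde\lambda,t\rangle\le-\tilde G(w^*+t)-\langle\tilde\lambda,t\rangle\le-\langle\tilde\lambda,t\rangle.$$
Adding these and using (24) with $i=2$,
$$\mathcal L_k+2\Phi_k\le S_k+\langle\tilde\lambda,e-t\rangle-c_2\le S_k+\Theta\|e\|^2.$$
With (13), this proves (17).

**Case (b).** Let $\eta=\mu/\beta$, so that $1/(2\eta)\le\Theta$, and take $W_k:=\Theta E_k-\mathcal L_k$. Strong convexity of $\tilde F$ and convexity of $\tilde G$ give
$$\tfrac\eta2\|\tilde y\|^2\le\tilde F(y^{k+1})+\tilde G(w^k)\le S_k-\tfrac\eta2\|\tilde y\|^2.$$
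Add $\langle\tilde\lambda,e\rangle=\langle e,\tilde y\rangle-S_k$ and use $|\langle e,\tilde y\rangle|\le\frac\eta2\|\tilde y\|^2+\Theta\|e\|^2$. The result is
$$-S_k-\Theta\|e\|^2\le\mathcal L_k\le\Theta\|e\|^2,$$
which implies (17). By (20) and (7),
$$\mathcal L_k-\mathcal L_{k-1}\ge\langle r,e\rangle+2\langle e,\Delta y\rangle-\langle\Delta r,\Delta y\rangle.$$
Lemma 2 gives $\|\Delta y\|^2\le D_k/(2\eta)\le\Theta D_k$ and $\|\Delta r\|^2\le D_k$. Hence $|\langle\Delta r,\Delta y\rangle|\le\Theta D_k$, and (18) follows. ∎

### B. Rate of Convergence

*Theorem 1:* Suppose Assumptions 1–3 hold, as they do for every QP (1). Let $\Theta$ and $K$ be given by (16). For every $\beta>0$ and every $v^0$,
$$\|r^k-r^\circ\|^2\le\|r^k\|^2-\|r^\circ\|^2\le\frac{d_0^2}{(k-K)^2}\qquad\text{for all }k>K.\tag{26}$$
In addition, $\|r^k\|^2-\|r^\circ\|^2\le24\,\Theta\,d_0^2/k^2$ for all $k\ge1$.

*Proof:* Consider
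$$V_k:=\alpha_kE_k+2\gamma_kW_k+\rho_{k+1},$$
with nonnegative weights satisfying $\alpha_0=\gamma_0=0$ and $0\le\gamma_k-\gamma_{k-1}\le1$. Fix $k\ge1$ and write $\alpha=\alpha_{k-1}$, $\gamma=\gamma_{k-1}$ and $\theta=\gamma_k-\gamma_{k-1}$. Then
$$V_k-V_{k-1}=(\alpha_k-\alpha)E_k-\alpha D_k+2\theta W_k+2\gamma(W_k-W_{k-1})+\rho_{k+1}-\rho_k.$$
Insert (14), (17) and (18), and use $\theta S_k\le S_k$ and $\langle r,e\rangle=\|e\|^2+\sigma_k$. This gives
$$\begin{aligned}V_k-V_{k-1}\le{}&(\alpha_k-\alpha+4\Theta\theta)E_k+\big[4\gamma\sqrt{\Theta D_k}\|e\|-\alpha D_k\big]\\&-\big[(2\gamma+1)\|e\|^2+(2\gamma+2k)\sigma_k\big].\end{aligned}$$
The first bracket is at most $4\Theta(\gamma^2/\alpha)E_k$, where $\gamma^2/\alpha$ is read as $0$ if $\gamma=0$. Since $\gamma\le k-1$, the second bracket is at least $(2\gamma+1)E_k$. Therefore $V_k\le V_{k-1}$ provided that
$$\alpha_k-\alpha+4\Theta\theta+4\Theta\gamma^2/\alpha\le2\gamma+1.\tag{27}$$

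We choose the weights in two phases. For $0\le k\le K$, let
$$\gamma_k=\min\Big\{6\Theta,\ \tfrac23\big[(1+\tfrac1{8\Theta})^k-1\big]\Big\},\qquad\alpha_k=8\Theta\gamma_k.$$
Then $\theta\le(\gamma+\frac23)/(8\Theta)<1$. The left side of (27) equals $12\Theta\theta+\gamma/2$, which is at most $2\gamma+1$. Moreover,
$$(1+\tfrac1{8\Theta})^K\ge\exp\big(K/(9\Theta)\big)\ge10\Theta\ge9\Theta+1,$$
so $\gamma_K=6\Theta$.

For $j\ge0$, let
$$\gamma_{K+j}=6\Theta+j,\qquad\alpha_{K+j}=48\Theta^2+j^2.$$
At $k=K+j+1$ we have $\theta=1$ and $\gamma^2\le2\alpha$. The left side of (27) is then at most $2j+1+12\Theta=2\gamma+1$.

Hence, for all $k$,
$$\alpha_kE_k\le V_k\le V_0=\rho_1\le d_0^2,$$
which proves (26).

For the last claim we show that $\alpha_k\ge k^2/(24\Theta)$. If $\gamma_k<6\Theta$, this follows from $(1+x)^k-1\ge k^2x^2/2$ with $x=1/(8\Theta)$. Otherwise $\alpha_k=48\Theta^2+\max\{k-K,0\}^2$, and the Cauchy–Schwarz inequality gives
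$$k^2\le\big(1+K^2/(48\Theta^2)\big)\alpha_k.$$
Since $K\le10\Theta\ln(10\Theta)\le30\Theta^{3/2}$, the factor is at most $24\Theta$. ∎

For QPs with reduced Hessian eigenvalues in $[\mu,L]$, $\mu>0$, the step size $\beta=\sqrt{\mu L}$ proposed in [3] gives $\Theta=\max\{1,\frac12\sqrt{L/\mu}\}$. The delay then depends only on the condition number of the reduced Hessian.

*Corollary 1:* Suppose Assumptions 1–3 hold.

(i) For $k>K$, the differences of successive iterates satisfy
$$\|\lambda^{k+1}-\lambda^k-r^\circ_R\|^2+\|w^{k+1}-w^k+r^\circ_Z\|^2\le d_0^2/(k-K)^2.$$

(ii) If (11) is bounded below, with optimal value $\pi^*$, then for $k>K$,
$$|f(y^{k+1})+g(w^k)-\pi^*|\le\beta(d_0+\|\lambda^*\|)\,d_0/(k-K).$$

(iii) If $\operatorname{dist}(v^k,\mathcal V)\le C\|r^k-r^\circ\|$ for some $C>0$ and all $k$, then $\operatorname{dist}(v^k,\mathcal V)$ is at least halved every $K+\lceil2C\rceil$ iterations.

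*Proof:* (i) By (7) and Lemma 2, $\|\Delta\lambda\|^2+\|\Delta w\|^2\le\|r^{k-1}\|^2$. We have $\Delta\lambda_R=r_R$ and $-\Delta w_Z=p^{k-1}-\lambda^k_Z$. Thus (10) gives
$$\langle\Delta\lambda,r^\circ_R\rangle\ge\|r^\circ_R\|^2,\qquad\langle-\Delta w,r^\circ_Z\rangle\ge\|r^\circ_Z\|^2.$$
Hence $\|\Delta\lambda-r^\circ_R\|^2+\|\Delta w+r^\circ_Z\|^2\le E_{k-1}$. Shift the index and apply (26).

(ii) By Lemma 3, $r^\circ_Z=0$, so $p^*=\lambda^*_Z$. The objective error divided by $\beta$ equals
$$\tilde F(y^{k+1})+\tilde G(w^k)-\langle\lambda^*,e\rangle.$$
The sum of the first two terms lies in $[0,S_k]$. By (14) and (15), $S_k\le S_k+k\sigma_k\le d_0\|e\|$. Now apply (26).

(iii) Apply Theorem 1 with $v^k$ as the starting point. ∎

For a QP, a constant $C$ as in (iii) exists along every run, because $r$ is piecewise affine [25] and $r^k\to r^\circ$.

*Remark 1:* Theorem 1 also covers the primal-dual hybrid gradient method for (1) with $Q=0$,
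$$x^k=\operatorname{proj}_{\mathcal Y}\big(x^{k-1}-s_1(q+A^T\xi^k)\big),\qquad\xi^{k+1}=\xi^k+s_2\big(A(2x^k-x^{k-1})-b\big),$$
where $s_1,s_2>0$ and $s_1s_2\|A\|^2\le1$. Following [26], extend $A$ to $\hat A=[\,A\ \ A'\,]$ with $\hat A\hat A^T=I/(s_1s_2)$. Let $f=0$ and $\beta=1/s_1$, and let $g$ be $q^Tx$ plus the indicator of $\mathcal Y\times\{0\}$. Substitution shows that $v^k=(x^{k-1},0)-s_1\hat A^T\xi^k$ satisfies (5) for the matrix $\hat A$. The delay depends only on $A$ and $s_1s_2$.

### C. Sharpness

*Theorem 2:* Fix $A$ and $\beta$.

(i) For every $Q\succeq0$, $k\ge0$ and $s\in[0,1)$, there are a QP (1) with these matrices and a starting point such that
$$\|r^k-r^\circ\|\ge(1-s)\,d_0/(k+1)>0.$$
The QP is feasible if $s=0$ and infeasible if $s>0$.

(ii) Let $\chi\ge2$ and $Q=\mu I$ with $0\le\mu\le\beta/\chi^2$. If (2) holds with a delay $K'$ for all $b,q,\mathcal Y$ and $v^0$, then
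$$K'\ge(\chi^2-1)\ln\chi-\chi^2-2.$$

*Proof:* In both parts take $b=0$ and $q=0$.

(i) Choose $z\ne0$ in the range of $A^T$. Let $\mathcal Y$ be the product of the segments with endpoints $sz_i$ and $z_i$. Then $\langle w-y,z\rangle\ge s\|z\|^2$ for $w\in\mathcal Y$ and $y\in\mathcal A$. Every residual therefore has norm at least $s\|z\|$, and the QP is feasible exactly when $s=0$.

If $v=\nu z$, then $w$ and $\lambda$ are multiples of $z$, so the $y$-update returns $0$. Thus
$$r(\nu z)=\min\{1,\max\{s,\nu\}\}\,z.$$
It follows that $r^\circ=sz$ and $sz\in\mathcal V$. Starting from $v^0=(k+1)z$ gives $v^k=z$ and $r^k=z$, while $0<d_0\le(k+1)\|z\|$.

(ii) Let $B$ attain the maximum in the definition of $\chi$, and write $A_B^{-1}A=[\,I\ \ N\,]$. Take $\mathcal Y=\{w:w_i=0\text{ for }i\notin B\}$, and put $\eta=\mu/\beta$ and $h=\chi^{-2}$. Let $P$ and $P_{\mathcal Y}$ be the orthogonal projectors onto the null space of $A$ and onto $\mathcal Y$. Then $r^\circ=0$, $0\in\mathcal V$, and $v^{k+1}=Jv^k$ with
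$$J=I-P_{\mathcal Y}+(1+\eta)^{-1}P(2P_{\mathcal Y}-I).$$

Choose a unit vector $u$ with $N^TNu=\tau^2u$. The plane spanned by $(Nu,0)$ and $(0,u)$ contains the null vector $(-Nu,u)$ and the range vector $(Nu,\tau^2u)$. It is therefore invariant under both projectors. They act on it as projections onto two lines whose angle has squared sine $h$. On this plane,
$$\operatorname{tr}J=1+\frac{1-2h}{1+\eta},\qquad\det J=\frac{1-h}{1+\eta}.$$
The discriminant has the sign of $\eta^2-4h(1-h)$, which is negative because $\eta\le h\le\frac14$. An eigenvalue $\zeta$ thus satisfies
$$|\zeta|^{-2}=\frac{1+\eta}{1-h}\le1+\frac2{\tau^2},\qquad|1-\zeta|^{-2}=\frac{1+\eta}h\le\chi^2+1.$$

Since $r^k=(I-J)J^kv^0$, some unit vector $v^0$ has $\|r^k\|\ge|1-\zeta||\zeta|^k$. For $k=\lfloor\tau^2\ln\chi\rfloor$ this gives
$$d_0/\|r^k\|\le\sqrt{\chi^2+1}\,\exp(k/\tau^2)\le\chi^2+1.$$
Hence $k-K'\le\chi^2+1$, and the claim follows. ∎

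For any fixed $(A,Q,\beta)$ and $k>K$, Theorems 1 and 2 give
$$\frac1{k+1}\le\sup_{b,q,\mathcal Y,\ v^0\notin\mathcal V}\frac{\|r^k-r^\circ\|}{d_0}\le\frac1{k-K}.$$
The same bounds hold if the supremum is restricted to feasible instances or to infeasible ones.

Theorem 2(ii) with $\mu=0$ shows that, as $\chi$ grows, the order $\chi^2\log\chi$ of the delay is necessary for linear programs with any given matrix $A$. With $\mu=\beta/\chi^2$, it shows that the order $\Theta\log\Theta$ cannot be improved under Assumption 2(b) either.

## VI. TERMINATION CONDITION

To use (26) in advance, one needs a bound on $d_0$ that does not deteriorate as the QP approaches infeasibility. Suppose $\mathcal Y$ is bounded, and let $\Pi$ be the projection onto $\mathcal A$. Choose $\bar d>0$ with
$$\bar d\ge\operatorname{diam}\mathcal Y+\frac\chi\beta\max_{w\in\mathcal Y}\|(Q\Pi(w)+q)_Z\|.$$
One value of $\bar d$ serves for any bounded set of data $(b,q,\mathcal Y)$. We declare infeasibility when
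$$k>K\quad\text{and}\quad\|r^k\|>\frac{\bar d}{k-K}.\tag{28}$$

*Theorem 3:* Consider the QP (1) with $\mathcal Y$ bounded, and start from $v^0\in\mathcal Y$, so that $\lambda^0=0$. Let $\delta=\operatorname{dist}(\mathcal A,\mathcal Y)$. Then $d_0\le\bar d$, and:

(i) Condition (28) never holds if the QP is feasible.

(ii) If the QP is infeasible, (28) holds for all $k>K+\bar d/\delta$.

(iii) For any $\epsilon>0$, at $k=K+\lceil\bar d/\epsilon\rceil$ either the KKT residual satisfies $\|r^k\|\le\epsilon$, or (28) holds. In both cases, $\|r^k\|^2-\epsilon^2\le\delta^2\le\|r^k\|^2$.

*Proof:* Since $\mathcal Y$ is bounded, Lemma 3 gives $r^\circ_Z=0$, $\|r^\circ\|=\delta$ and $y^*=\Pi(w^*)$. By (6), $\lambda^*_Z=(Qy^*+q)_Z/\beta$.

The last statement of Lemma 1 yields $\lambda'$ such that each $\lambda'_i$ lies between $0$ and $\lambda^*_i$, and
$$\lambda'_Z=\lambda^*_Z,\qquad\|\lambda'\|\le\chi\|\lambda^*_Z\|.$$
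The normal cone of a box is a product of one-dimensional cones, so $-\lambda'$ is still normal to $\mathcal Y$ at $w^*$. The $y$-update depends on the multiplier only through its null space component. Hence $w^*-\lambda'\in\mathcal V$, and $d_0\le\bar d$. The three claims now follow from (26) and $\|r^k\|\ge\delta$. ∎

## VII. CONCLUSION

On convex QPs with equalities and bounds, the worst-case error in the residual of unmodified ADMM is asymptotically $d_0/k$, for every constraint matrix, Hessian and step size. This holds for feasible and infeasible instances alike. The general $d_0/\sqrt k$ behavior is confined to an initial phase whose length is independent of the right-hand side, the linear cost and the bounds.

Without strong convexity, that phase is governed by $\chi$, which can be exponentially large. Theorem 2 shows that this dependence is unavoidable for linear programs. We have not determined whether the factor $1+L/(2\beta)$ in (16) is necessary, and we have not treated over-relaxation or problems in which the least residual is not attained.
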